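\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Proof of the Regret Bound for Online File Transfer in Opportunistic Spectrum Access}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We revisit the regret bound of Hu, Doshi and Eun for transferring files over Bernoulli channels with unknown available probabilities. Its published proof adapts an analysis of online shortest path routing. We give a short, self-contained proof based on the Chernoff bound and the Cauchy--Schwarz inequality. It shows that, among $K$ files, the expected number sent with an excess expected time of at least $x$ is $O(x^{-2}\log K)$. Integrating over $x$ gives the regret bound with smaller constants, and also a bound that needs no minimum gap. The proof covers the dynamic optimal and static optimal policies. The original statement also allows the max-throughput and heuristic policies as targets, and we show that it is false for these two.
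\end{abstract}
\begin{IEEEkeywords}
Opportunistic spectrum access, file transfer problem, regret analysis, KL-based index
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

In the \emph{opportunistic spectrum access} (OSA) model, a \emph{secondary user} (SU) borrows licensed channels while their owners are silent. Hu, Doshi and Eun \cite{hu22,hu21} asked how quickly an SU can deliver a file in this model, and showed that the channel with the largest throughput need not be the fastest. For unknown channel statistics they proposed an online algorithm that plans each transfer with optimistic estimates. Their theorem states that its regret grows logarithmically in the number of files.

\subsection{Motivation: Routing vs. File Transfer}

The proof in \cite{hu22} is a list of changes to be made in the analysis of the KL-SR routing algorithm \cite[Theorem 5.4]{talebi}. To check it, one must rework that analysis in a setting that differs in two ways. The available paths change with the file size. Also, a transfer can use one channel many times before the estimate of that channel is refreshed, whereas a path uses each link once. A direct argument turns out to handle both points in a few lines.

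\subsection{Related Works and Their Limitations}

The analysis in \cite{talebi} controls the index and the empirical means separately. It then borrows from Kveton \emph{et al.} \cite{kveton}, who classify rounds by an infinite cascade of events. The classical way to control a KL-based index is the peeling inequality of Garivier and Capp\'e \cite{garivier}. Wang and Chen \cite{wang} replaced the cascade by a simpler ``reverse amortization'', and a threshold argument of the same type appears in recent work on reliable routing \cite{reliable}. These two analyses concern bounded outcomes and one observation per arm in a round, so they do not directly give the bound of \cite{hu22}.

We borrow two ideas. Allowing a small error in the mean lets a union bound replace peeling, as in Lattimore and Szepesv\'ari \cite[Ch.~10]{ls}. Counting the episodes with gap at least $x$, for every $x$, is the viewpoint of Dann, Lattimore and Brunskill \cite{dann}. The Cauchy--Schwarz summation that we apply to those episodes is standard in gap-free regret analysis. Our contribution is the way these pieces are combined.

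\subsection{Our Contributions}

\noindent\textit{A Short Regret Analysis.}
\begin{itemize}
\item We use one good event per episode: the confidence interval of each channel contains a point close to the true probability. That point yields both optimism and accuracy of the index.
\item We count the costly episodes with one application of the Cauchy--Schwarz inequality. No peeling, cascade of events or sampling threshold is needed.
\item We obtain the bound of \cite{hu22} with smaller constants, together with a gap-free bound.
\end{itemize}

\noindent\textit{Scope of the Theorem.}
\begin{itemize}
\item The bound is stated in \cite{hu22} for four target policies. We prove it for the two that minimize the expected transfer time, and disprove it for the other two.
\end{itemize}

Section \ref{sec:model} sets up the model and the algorithm. Section \ref{sec:regret} contains the entire proof. Section \ref{sec:other}, which the proof does not use, gives the counterexample.

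\section{Model Description}\label{sec:model}

\subsection{The OSA Model}

Time is slotted, and we take the slot length $\Delta$ as the unit of time. Channel $i\in\cN\triangleq\{1,\dots,N\}$ has a known rate $r_i>0$. In each slot it is available with an unknown probability $p_i\in(0,1]$, independently of all other slots and channels. The SU senses one channel per slot and transmits if that channel is available. We assume $N\ge2$, since otherwise there is nothing to learn. We may regard the successive observations of channel $i$ as read from an \emph{i.i.d.} Bernoulli$(p_i)$ sequence, and we write $\bar Y_{i,n}$ for the mean of its first $n$ terms.

\subsection{Policies for File Transfer}

A \emph{policy} for a file of size $F\in(0,F_{\max}]$ is a sequence $\pi=(i_1,\dots,i_h)$ of channels with
\[
\textstyle\sum_{j<h}r_{i_j}<F\le\sum_{j\le h}r_{i_j}.
\]
The SU senses $i_1$ until it has transmitted once, then $i_2$, and so on. Let $m_i(\pi)$ be the number of occurrences of $i$ in $\pi$. A transmission on channel $i$ takes $1/p_i$ slots on average, including the wait. The expected transfer time is therefore
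\begin{equation}\label{eq:time}
\tau_p(\pi,F)=\sum_{i\in\cN}\frac{m_i(\pi)}{p_i}-b(\pi,F),
\end{equation}
where $b(\pi,F)\in[0,1)$ is the unused part of the last slot and does not depend on $p$.

Let $\Pi(F)$ be either the class of all policies or the class of \emph{static} policies, which use a single channel. The target $\pi_{tar}(F)$ minimizes $\tau_p(\cdot,F)$ over $\Pi(F)$. It is the \emph{dynamic optimal} policy in the first case and the \emph{static optimal} policy in the second. With $r_{\min}\triangleq\min_i r_i$, define
\begin{gather*}
H\triangleq\lceil F_{\max}/r_{\min}\rceil,\qquad
D\triangleq\max_{\pi\in\Pi(F_{\max})}\tau_p(\pi,F_{\max}),\\
W\triangleq D+1,\qquad \Theta\triangleq\textstyle\sum_{i}p_i^{-2}.
\end{gather*}
Staying on its last channel extends any $\pi\in\Pi(F)$ to a policy in $\Pi(F_{\max})$ that takes at least as long. Hence $\tau_p(\pi,F)\le D$, and
\begin{equation}\label{eq:size}
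\sum_i m_i(\pi)\le H,\qquad \sum_i \frac{m_i(\pi)}{p_i}\le W.
\end{equation}

\subsection{Unknown Channel Environment}

Files of arbitrary sizes $F^1,F^2,\ldots\in(0,F_{\max}]$ are sent one per episode. Before episode $k$, let $n_i(k)$ be the number of times channel $i$ has been sensed, $s_i(k)$ the number of times it was available, and $\bar p_i(k)\triangleq s_i(k)/n_i(k)$. Put $f(k)\triangleq\log k+4\log\log k$, which is increasing and exceeds $1$ for $k\ge3$. Let $\KL(u,v)$ be the Kullback--Leibler divergence between Bernoulli distributions with means $u$ and $v$.

The algorithm of \cite{hu22} sends the $i$-th file on channel $i$ for $i\le N$, so that $s_i(k)\ge1$ afterwards. For $k>N$ it computes the index of \cite{talebi},
\begin{equation}\label{eq:index}
\hat p_i(k)\triangleq\max\{v\le1:\ n_i(k)\KL(\bar p_i(k),v)\le f(k)\},
\end{equation}
and uses a policy $\pi^k\in\Pi(F^k)$ that minimizes $\tau_{\hat p(k)}(\cdot,F^k)$. The \emph{gap} of episode $k$ is
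\[
g_k\triangleq\tau_p(\pi^k,F^k)-\tau_p(\pi_{tar}(F^k),F^k)\in[0,D],
\]
and the \emph{regret} is $R(K)\triangleq\sum_{k\le K}g_k$.

Let $\Delta_{\min}\le D$ be the infimum of the positive values of $\tau_p(\pi,F)-\tau_p(\pi_{tar}(F),F)$ over $\pi\in\Pi(F)$ and $F\le F_{\max}$. (If there are none, the regret is zero.) Put $p_{\min}\triangleq\min_ip_i$ and $\epsilon\triangleq(1-2^{-1/4})\Delta_{\min}/D$. The bound of \cite{hu22} is
\begin{equation}\label{eq:target}
\E[R(K)]\le\frac{360NHf(K)}{\Delta_{\min}p_{\min}^2}+2D\Big(4H+\sum_{i=1}^N\frac1{\epsilon^2p_i^2}\Big).
\end{equation}
Here we have removed a stray factor $s$ from the printed formula. As in the proof in \cite{hu22}, $H$ is the longest policy length (see Remark \ref{rem:units}). We take $K\ge3$, since $f(K)$ is undefined or negative for smaller $K$.

\section{Regret Analysis}\label{sec:regret}

We need three elementary inequalities. They all follow from $\KL(u,v)=\int_u^v\frac{t-u}{t(1-t)}\,dt$:
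\begin{align}
\KL(u,v)&\ge2(u-v)^2,\label{eq:pinsker}\\
\KL(u,v)&\ge(u-v)^2/(2\max\{u,v\}),\label{eq:refined}\\
\KL(u,v)&\ge\KL(u,q)+\KL(q,v),\label{eq:three}
\end{align}
where $q$ lies between $u$ and $v$. For the first two, bound $t(1-t)$ by $1/4$ and by $\max\{u,v\}$. For the third, split the integral at $q$ and use $|t-u|\ge|t-q|$ on the second part. We also use the Chernoff bound \cite[Ch.~10]{ls}: for each fixed $n\ge1$ and $z\ge0$,
\begin{equation}\label{eq:chernoff}
P[\,n\KL(\bar Y_{i,n},p_i)\ge z\,]\le2e^{-z}.
\end{equation}

\subsection{Regular Episodes}

Fix $K\ge3$ and $\delta\in(0,1/5]$. For $N<k\le K$, let $q_i(k)$ be the point of $[(1-\delta)p_i,(1+\delta)p_i]$ nearest to $\bar p_i(k)$. Call episode $k$ \emph{regular} if
\[
n_i(k)\KL(\bar p_i(k),q_i(k))\le f(k)\quad\text{for all }i\in\cN,
\]
and \emph{irregular} otherwise. We drop the argument $k$ when it is clear.

\begin{lemma}\label{lem:rare}
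The expected number of irregular episodes is at most $\Theta/(2\delta^2)$.
\end{lemma}
\begin{IEEEproof}
Suppose the condition fails for channel $i$. Then $q_i\ne\bar p_i$, so $|q_i-p_i|=\delta p_i$ and $q_i$ lies between $\bar p_i$ and $p_i$. By \eqref{eq:three} and \eqref{eq:pinsker},
\[
n_i\KL(\bar p_i,p_i)\ge f(k)+2n_i\delta^2p_i^2.
\]
By \eqref{eq:chernoff} and a union bound over $i$ and the value of $n_i$, episode $k$ is irregular with probability at most
\[
\sum_i\sum_{n\ge1}2e^{-f(k)-2n\delta^2p_i^2}\le\frac{\Theta}{\delta^2\,k\log^4k}.
\]
Finally, comparison with an integral gives
\[
\sum_{k\ge3}\frac1{k\log^4k}\le\frac1{3\log^43}+\frac1{3\log^33}<\frac12.
\]
\end{IEEEproof}

\smallskip
In a regular episode, the gap is controlled by the numbers of past successes on the channels that are used. Define
\[
w(s)\triangleq\min\{1,\sqrt{8f(K)/s}\}.
\]

\begin{lemma}\label{lem:gap}
If episode $k$ is regular, then
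\[
g_k\le\frac94\delta W+\sum_i\frac{m_i(\pi^k)}{p_i}\,w(s_i(k)).
\]
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:index}, both $\bar p_i$ and $q_i$ are at most $\hat p_i$. For $v=q_i$ and for $v=\hat p_i$ we have $n_i\KL(\bar p_i,v)\le f(K)$. Thus \eqref{eq:refined} and $s_i=n_i\bar p_i\le n_i\hat p_i$ give
\[
|v-\bar p_i|\le\sqrt{2\hat p_if(K)/n_i}\le\hat p_i\sqrt{2f(K)/s_i}.
\]
By the triangle inequality, $(1-w(s_i))\hat p_i\le q_i\le\hat p_i$. Since $|q_i-p_i|\le\delta p_i$ and $\delta\le1/5$, it follows that
\begin{equation}\label{eq:sandwich}
\frac{1-w(s_i)-\delta}{p_i}\le\frac{1-w(s_i)}{q_i}\le\frac1{\hat p_i}\le\frac1{q_i}\le\frac{1+\frac54\delta}{p_i}.
\end{equation}
The policy $\pi^k$ minimizes $\tau_{\hat p}$, so by \eqref{eq:time},
\[
g_k\le\sum_im_i(\pi^k)\Big(\frac1{p_i}-\frac1{\hat p_i}\Big)+\sum_im_i(\pi_{tar})\Big(\frac1{\hat p_i}-\frac1{p_i}\Big).
\]
Now apply \eqref{eq:sandwich} to both sums and use \eqref{eq:size}.
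\end{IEEEproof}

\subsection{Performance Analysis}

We next add up Lemma \ref{lem:gap} over the episodes whose gap is at least $x$. The left side grows linearly in the number of such episodes, while the sum of the $w$-terms grows only like its square root.

\begin{proposition}\label{prop:count}
Let $A\triangleq\Theta\,(128Hf(K)+18W^2)$. For every $x>0$,
\[
\E\big[\#\{k\le K:g_k\ge x\}\big]\le A/x^2.
\]
\end{proposition}
\begin{IEEEproof}
Since $g_k\le W$, we may assume $x\le W$. Take $\delta=x/(5W)$, so that $\frac94\delta W\le x/2$. Let $G$ be the set of regular episodes with $g_k\ge x$, and let $M\triangleq|G|$.

List in order the successful transmissions on channel $i$ made during the episodes of $G$, and let $S_i$ be their number. By \eqref{eq:size}, $\sum_iS_i\le HM$, and one episode contributes at most $B_i\triangleq\lfloor Wp_i\rfloor$ entries to this list. The $j$-th entry therefore belongs to an episode $k$ with $s_i(k)\ge j-B_i$. Bounding $w$ by $1$ for the first $B_i$ entries, we get
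\begin{align*}
\sum_{k\in G}m_i(\pi^k)\,w(s_i(k))&\le B_i+\sum_{j=1}^{S_i}\sqrt{8f(K)/j}\\
&\le Wp_i+\sqrt{32f(K)S_i}.
\end{align*}
Sum Lemma \ref{lem:gap} over $G$. The Cauchy--Schwarz inequality, followed by $\sqrt{ab}\le a/4+b$, gives
\begin{align*}
\frac{Mx}2&\le NW+\sqrt{32f(K)\Theta HM}\\
&\le NW+\frac{Mx}4+\frac{32f(K)\Theta H}{x}.
\end{align*}
Hence $M\le4NW/x+128\Theta Hf(K)/x^2$. Adding the first $N$ episodes and the irregular ones (Lemma \ref{lem:rare}), the expected count is at most
\[
N+\frac{25\Theta W^2}{2x^2}+\frac{4NW}x+\frac{128\Theta Hf(K)}{x^2}.
\]
This is at most $A/x^2$ because $N\le\Theta$ and $x\le W$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Let the target be the dynamic optimal or the static optimal policy. For every $K\ge3$, we have $\E[R(K)]\le2\sqrt{AK}$. If $\Delta_{\min}>0$, then also
\begin{equation}\label{eq:main}
\E[R(K)]\le\frac{2A}{\Delta_{\min}}\le\frac{328NHf(K)}{\Delta_{\min}p_{\min}^2}+2D\sum_{i=1}^N\frac1{\epsilon^2p_i^2}.
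\end{equation}
In particular, \eqref{eq:target} holds.
\end{theorem}
\begin{IEEEproof}
We have $R(K)=\int_0^\infty\#\{k\le K:g_k\ge x\}\,dx$. The integrand is at most $K$, and it is constant for $0<x\le\Delta_{\min}$. Proposition \ref{prop:count} thus bounds $\E[R(K)]$ by each of
\begin{align*}
\int_0^\infty\min\{K,A/x^2\}\,dx&=2\sqrt{AK},\\
\int_0^\infty\frac{A\,dx}{\max\{x,\Delta_{\min}\}^2}&=\frac{2A}{\Delta_{\min}}.
\end{align*}
Since $W^2\le2+2D^2$ and $Hf(K)\ge1$,
\[
2A\le328\,\Theta Hf(K)+72\,\Theta D^2.
\]
To finish, use $\Theta\le N/p_{\min}^2$ in the first term. In the second, $\epsilon\le\Delta_{\min}/(6D)$ and $\Delta_{\min}\le D$ give $72D^2/\Delta_{\min}\le2D/\epsilon^2$.
\end{IEEEproof}

\smallskip
The gap-free bound is useful because $\Delta_{\min}$ vanishes when the optimal policy changes at a file size where two expected times cross continuously. The proof also shows that it is enough to take the infimum defining $\Delta_{\min}$ over the sizes $F^1,\dots,F^K$ that actually occur.

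\begin{remark}\label{rem:units}
If times are measured in seconds, the first term on the right of \eqref{eq:main} acquires a factor $\Delta^2$, where now $H=\lceil F_{\max}/(\Delta r_{\min})\rceil$. The text preceding the theorem in \cite{hu22} writes $F_{\max}/r_{\min}$ for $H$. This version also follows whenever $\Delta\le1/2$ s and $F_{\max}\ge\Delta r_{\min}$, since then $\Delta^2H\le F_{\max}/r_{\min}$. The value used in \cite{hu22} is $\Delta=0.1$ s.

In general the rounding cannot be dropped. Take $\Delta=r_1=r_2=1$, $p=(1/2,1/3)$, and files of a fixed size $F_{\max}\le1$. The regret does not depend on $F_{\max}$, so letting $F_{\max}\to0$ in the unrounded formula would bound it uniformly in $K$. But channel $2$ is used infinitely often almost surely, since otherwise $\hat p_2\to1$ while $\hat p_1\to1/2$.
\end{remark}

\section{Max-Throughput and Heuristic Policies}\label{sec:other}

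Two further targets are allowed in \cite{hu22}. The \emph{max-throughput} policy stays on $i^*\triangleq\arg\max_ir_ip_i$. The \emph{heuristic} policy makes $\lfloor F/r_{i^*}\rfloor$ full transmissions on $i^*$ and sends the remainder by the static optimal policy. Their online versions replace $p$ by $\hat p(k)$. Both must identify $i^*$, and this can be arbitrarily hard even when the expected transfer times are well separated.

\begin{proposition}\label{prop:false}
Inequality \eqref{eq:target} fails in general for the max-throughput target and for the heuristic target.
\end{proposition}
\begin{IEEEproof}
Let $F_{\max}=3$, $\eta\in(0,1/2]$, and
\[
(r_1,p_1)=(3+\eta,\,1/6),\qquad(r_2,p_2)=(2,\,1/4).
\]
Then $i^*=1$. For $F\le2$, policy $(2)$ has expected time at most $4$ and policy $(1)$ at least $5$. For $2<F\le3$, policy $(1)$ has expected time at most $6$, and the other two policies, $(2,2)$ and $(2,1)$, have expected times in $[7,10]$. Thus, at every file size, either target differs from every other policy by at least $1$ in expected time. Also $H=2$ and $D\le10$. So \eqref{eq:target} would give
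\begin{equation}\label{eq:contra}
\E[R(K)]\le C\log K\quad\text{for all }K\ge3,
\end{equation}
with a constant $C>0$ independent of $\eta$.

Let every file have size $3$, so that both targets are $(1)$. An episode that uses channel $2$ has gap at least $1$ and senses that channel at most $8$ times on average. All other episodes have gap $0$. By \eqref{eq:contra} and Markov's inequality, $n_2(k)\le32C\log k$ with probability at least $3/4$.

Now fix $\eta$ so small that $\log\frac{3/4}{3/4-\eta}\le\frac1{64C}$. Then, for all $u\in[0,1]$,
\[
\KL(u,\tfrac14+\eta)\le\KL(u,\tfrac14)+\tfrac1{64C}.
\]
By \eqref{eq:chernoff}, with probability $1-o(1)$ as $k\to\infty$, we have $n\KL(\bar Y_{2,n},\frac14)\le\frac12\log k$ for all $n\le32C\log k$. Hence, with probability at least $3/4-o(1)$,
\[
n_2\le32C\log k\quad\text{and}\quad n_2\KL(\bar p_2,\tfrac14+\eta)\le\log k\le f(k).
\]
On this event $r_2\hat p_2\ge\frac12+2\eta$, and $n_1\ge k-1-n_2\ge k/2$ for large $k$. By \eqref{eq:pinsker} and the strong law of large numbers, we then also have
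\[
r_1\hat p_1\le r_1p_1+\eta<\tfrac12+2\eta,
\]
except with probability $o(1)$. When $r_2\hat p_2>r_1\hat p_1$, both online policies start on channel $2$. Therefore $\E[g_k]\ge3/4-o(1)$, which contradicts \eqref{eq:contra}.
\end{IEEEproof}

\section{Conclusion and Future Work}

We have derived the regret bound of \cite{hu22} for the dynamic optimal and static optimal policies from one union bound and one counting argument. The same argument gives a gap-free bound. For the max-throughput and heuristic policies, the bound fails because $\Delta_{\min}$ does not measure how hard it is to identify $i^*$. It would be interesting to extend the counting argument to Markovian channels, where \eqref{eq:time} and \eqref{eq:chernoff} both need replacements.

\end{document}
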